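# How Slowly Low-Rank Classifiers Balance: Sharp Limits for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weights for off-policy evaluation can be read off a classifier that separates logged from proposed state-action pairs. Sondhi, Arbour and Dimmery (2020) assert that such weights become balanced even when the classifier is misspecified. We determine how far this holds for low-rank classifiers trained on unlimited data, when the true ratio is bounded above and below. Take any smooth, convex, strictly proper composite loss that is not affine on the proposed class, such as the logistic loss. With unconstrained scores, imbalance can decay arbitrarily slowly in the rank, even after any monotone recalibration. With scores confined to a sufficiently wide fixed interval, the best rank up to $D$ has worst-case imbalance of exact order $1/\log\log D$. By comparison, the entropy balancing loss attains $O(D^{-1/2})$ with unconstrained scores.

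---

Off-policy evaluation estimates the value of a new policy from data that another policy collected. When neither policy's density is available, one can train a classifier to tell their actions apart and use its odds as importance weights. This is the balanced off-policy evaluation method (B-OPE) of Sondhi et al. (2020).

The case for B-OPE rests on *balance*: after weighting, a product $\phi(a)\psi(s)$ of an action feature and a state feature should have the mean it has under the new policy. Sondhi et al. allow a broad family of proper losses, and they state that imbalance vanishes asymptotically even under misspecification.

For logistic regression on fixed features, this is known to fail (Zhao, 2019). A more plausible version lets the classifier learn its own product features, as a factorization or two-tower model does, and lets their number grow. The classifier can then add any product that is out of balance. One would expect balance at a rate that depends only on the number of products and the overlap, however complicated the policies are. For the entropy balancing loss this is true. We show that it is false for the usual classification losses, and we find exactly how much is recovered by bounding the scores.

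Our contributions are the following. They concern near-minimizers of the population risk, for the losses in A2 below.

1. For unconstrained scores and any loss that is not affine on the proposed class, we construct policies with a bounded ratio on which imbalance decays as slowly as desired.
2. For the same losses and scores in a sufficiently wide bounded interval, we construct finite problems on which every rank up to $D$ leaves imbalance $\Omega(1/\log\log D)$.
3. We prove a matching upper bound, in arbitrary state and action spaces, when the true score stays a fixed distance inside that interval.

Section 1 defines balance and Section 2 describes the classifiers. Section 3 states the results and Section 4 compares them with earlier work. Section 5 gives the discrete and continuous examples. Technical proofs are in the appendix.

## 1 Background and Problem Description

A *problem* consists of measurable state and action spaces, a state distribution, a logging policy $\pi_0$ and a proposed policy $\pi_1$. Let $P_0,P_1$ be the two laws of $(s,a)$, with expectations $\mathbb E_0,\mathbb E_1$. We assume throughout:

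**A1.** The ratio $\rho=dP_1/dP_0$ exists and is bounded away from $0$ and $\infty$.

Conversely, any $P_0$ and any such $\rho$ with $\mathbb E_0[\rho\mid s]=1$ define a problem.

### 1.1 Off-Policy Estimation

For a reward function $r$, the target is $\mathbb E_1[r]$. Given a weight function $\hat\rho\ge0$ fitted on separate data, the importance sampling estimator $n^{-1}\sum_i\hat\rho(s_i,a_i)r_i$ has bias $\mathbb E_0[(\hat\rho-\rho)r]$. The estimator of Sondhi et al. also carries an action-matching factor. That factor does not enter their definition of imbalance, and we omit it.

### 1.2 Balance

We take their Definition 1 uniformly over bounded scalar features.

**Definition 1.** The imbalance of $\hat\rho$ is
$$
I(\hat\rho)=\sup_{|\phi|\le1,\ |\psi|\le1}\big|\mathbb E_0[\phi(a)\psi(s)\hat\rho]-\mathbb E_1[\phi(a)\psi(s)]\big|,
$$
with $I(\hat\rho)=\infty$ if $\hat\rho$ is not integrable.

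All our lower bounds are witnessed by indicators $\phi,\psi$. They are therefore also lower bounds on the bias for a reward of the form $\mathbf 1\{s\in S',\,a\in A'\}$.

## 2 Importance Sampling with Low-Rank Classifiers

A classifier is a score $f(s,a)$. It pays $\ell_0(f)$ on logged pairs and $\ell_1(f)$ on proposed pairs, so its risk is
$$
L(f)=\mathbb E_0[\ell(f,\rho)],\qquad \ell(t,\rho)=\ell_0(t)+\rho\,\ell_1(t).
$$
We use smooth, convex, strictly proper composite losses in the following sense.

**A2.** The functions $\ell_0,\ell_1:\mathbb R\to\mathbb R$ are convex and infinitely differentiable. They satisfy $\ell_1'=-k$ and $\ell_0'=kw$, where $k>0$, $w'>0$, and $w$ maps $\mathbb R$ onto $(0,\infty)$.

Then
$$
\partial_t\ell(t,\rho)=k(t)\,(w(t)-\rho). \tag{1}
$$
Moreover $\partial_t^2\ell(t,\rho)>0$ for all $\rho>0$. Indeed, $\ell_0''$ and $\ell_1''$ are nonnegative, and they cannot both vanish because $\ell_0''+w\ell_1''=kw'$.

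The B-OPE weight is $w(f)$, and the true score is $f^*=w^{-1}(\rho)$. Let $\mathcal P_b$ be the set of problems with $|f^*|\le b$.

| Loss | $\ell_0(t)$ | $\ell_1(t)$ | $w(t)$ | $k(t)$ |
|---|---|---|---|---|
| Logistic | $\log(1+e^t)$ | $\log(1+e^{-t})$ | $e^t$ | $1/(1+e^t)$ |
| Exponential | $e^t$ | $e^{-t}$ | $e^{2t}$ | $e^{-t}$ |
| Entropy balancing | $e^t$ | $-t$ | $e^t$ | $1$ |

A score has *rank at most $d$* if $f=\sum_{j=1}^d\phi_j(a)\psi_j(s)$ for some measurable real factors. Let $\mathcal F_d^B$ be the set of such scores with $|f|\le B$ almost surely under $P_0$. The value $B=\infty$ means no constraint. Write $L_d$ for the infimum of $L$ over $\mathcal F_d^B$. An *$\eta$-minimizer* is an $f\in\mathcal F_d^B$ with $L(f)\le L_d+\eta$.

Our benchmark is the following. Its proof is the standard weak regularity argument, and we do not claim it as new.

**Proposition 1.** *Take the entropy balancing loss and $B=\infty$. For every problem in $\mathcal P_b$ and every $D\ge1$, there is a rank $d\le D$ at which every $(1/D)$-minimizer satisfies $I(w(f))\le C_b/\sqrt D$.*

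For other losses, (1) shows that adding products to the score balances $k(f)\phi\psi$. To balance $\phi\psi$ itself, the classifier must move in the direction $\phi\psi/k(f)$, which may have much higher rank than $f$. Our results measure the cost of that direction.

## 3 Theoretical Properties

The lower bounds need one more assumption, which the logistic and exponential losses satisfy.

**A3.** The function $k$ is not constant. Equivalently, $\ell_1$ is not affine.

A *recalibration* is a nondecreasing map $g:\mathbb R\to[0,\infty)$ used in place of $w$. It may depend on the fitted score and on the problem. This covers the raw weights, self-normalization, clipping and isotonic calibration.

**Proposition 2.** *Under A2 and A3, there are $b_0,c>0$, depending only on the loss, with the following property. For every sequence $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ tending to $0$, there is a single problem in $\mathcal P_{b_0}$ on which*
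$$
I(g(f))\ge c\,\varepsilon_d
$$
*for every $d\ge1$, every $c\varepsilon_d$-minimizer $f$ over $\mathcal F_d^\infty$, and every recalibration $g$.*

The choice $\varepsilon_d=\mathbf 1\{d\le D\}$ gives constant imbalance at all ranks up to $D$ at once, with a constant independent of $D$. No rule for choosing among those ranks can help. The tolerance is also constant, so the conclusion applies to any finite-sample fit whose risk comes that close to $L_d$.

Arbitrarily slow decay is the most that can be proved for a fixed problem. Step functions on rectangles approximate $f^*$, so $L_d\to L(f^*)$. Increasingly accurate minimizers then converge to $f^*$ in probability. Their weights, clipped at $\sup\rho$, have imbalance tending to zero.

Bounding the scores during training behaves differently from clipping the weights afterwards.

**Proposition 3.** *Assume A2 and A3, and let $b_0\le B<\infty$. There is $c>0$, depending only on the loss and $B$, such that the following hold for every $D\ge16$.*

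*(i) On some finite problem in $\mathcal P_{b_0}$, every $c$-minimizer over $\mathcal F_D^B$ has $I(g(f))\ge c$ for every recalibration $g$.*

*(ii) On some finite problem in $\mathcal P_{b_0}$, for every $d\le D$, every $(c/\log\log D)$-minimizer over $\mathcal F_d^B$ has*
$$
I(g(f))\ge \frac{c}{\log\log D}
$$
*for every recalibration $g$.*

**Proposition 4.** *Assume A2, and let $b<B<\infty$. There is $C$, depending only on the loss, $b$ and $B$, with the following property. For every problem in $\mathcal P_b$ and every $D\ge16$, there is a rank $d\le D$ at which every $(\log\log D)^{-2}$-minimizer over $\mathcal F_d^B$ has*
$$
I(w(f))\le \frac{C}{\log\log D}.
$$

Suppose that A2 and A3 hold and $b_0\le b<B<\infty$. Then the range of ranks that must be searched to guarantee imbalance $\varepsilon$ on $\mathcal P_b$ is
$$
D=\exp\exp\big(\Theta(1/\varepsilon)\big),
$$
against $O(\varepsilon^{-2})$ in Proposition 1. Low classification risk does not certify a good rank. The risk is smallest at rank $D$, where Proposition 3(i) allows constant imbalance.

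## 4 Related Work

Three lines of work are relevant: balancing estimators, regularity and multicalibration, and lower bounds on matrix rank.

Among balancing estimators, the closest work is Sondhi et al. (2020), together with permutation weighting (Arbour et al., 2021). Proposition 1 of Sondhi et al. relates imbalance to a Bregman divergence from the true ratio, which does not vanish under misspecification. We do not use that proposition. As printed it cannot hold for smooth divergences, since $\hat\rho=\rho+x$ has imbalance $x$ and divergence $O(x^2)$.

Entropy balancing is due to Hainmueller (2012). Zhao (2019) and Tan (2020) show that a loss tailored to the link balances the features of a linear model, while maximum likelihood generally does not. The special role of constant $k$ is thus known. Those results take the features as given. Here the classifier chooses the best features among all measurable ones, and their number grows.

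Proposition 1 follows the arguments of Frieze and Kannan (1999) and Trevisan et al. (2009), and $I$ is a weighted cut norm. Gopalan et al. (2022) construct multicalibrated importance weights with a dedicated algorithm. The closest precedent for Proposition 4 is Błasiok et al. (2024), who show that minimizing squared loss over neural networks gives multicalibration at all but a bounded number of network sizes. We borrow their idea of finding a size at which the optimal risk has nearly stopped falling.

Their argument uses the fact that a network can be post-processed at a small additive cost in size. Proposition 2 shows that the analogous conclusion for balance fails for low-rank scores. A direct increment argument also bounds the violation only by the square root of the fall in risk. The sharp rate in Proposition 4 needs a bound that is linear in it.

Our examples use familiar tools. The discrete one composes a small table with inner-product matrices, as in communication complexity (Shi and Zhu, 2009; Sherstov, 2011). The continuous one uses the smoothing property of Radon transforms, which Klartag and Regev (2011) also exploit for communication lower bounds. Mixing hard instances to obtain arbitrarily slow convergence follows Devroye (1982).

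## 5 Examples

Assume A2 and A3. Both examples embed the same three-point regression, in which the best linear score overweights the data.

The function $1/k$ is positive on $\mathbb R$ and nonconstant, so it is not affine. Hence its second difference is nonzero at some three points $t_z=t_0+z\Delta$, where $z\in\{-1,0,1\}$ and $\Delta>0$. Let $Z$ have law $\mu=(\frac14,\frac12,\frac14)$ on $\{-1,0,1\}$, and put $\chi(z)=2z^2-1$. Then $\mathbb E\chi(Z)=\mathbb E[Z\chi(Z)]=0$. Define
$$
\rho_z=w(t_z)-\theta\chi(z)/k(t_z).
$$
Choose $\theta\ne0$ small enough that every $\rho_z$ is positive, and with the sign that makes
$$
\kappa:=\mathbb E[w(t_Z)-\rho_Z]=\theta\,\mathbb E[\chi(Z)/k(t_Z)]>0.
$$
By (1), $\partial_t\ell(t_z,\rho_z)=\theta\chi(z)$.

Let $J=[t_{-1}-1,\,t_1+1]$ and $v(t)=(w(t)-\kappa/4)\mathbf 1\{t\in J\}$. The function $v$ will be a lower bound on any recalibration that could be balanced. Consider the remainder
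$$
\Omega_z(t)=\ell(t,\rho_z)-\ell(t_z,\rho_z)-\theta\chi(z)(t-t_z).
$$
By strict convexity, it is nonnegative and bounded away from zero outside each neighborhood of $t_z$. Since $v$ is bounded and continuous at $t_z$, there is $K>0$ such that $v(t)+K\Omega_z(t)\ge w(t_z)-\kappa/2$ for all $t$ and $z$. Rearranging gives
$$
v(t)-\rho_z+K\big[\ell(t,\rho_z)-\ell(t_z,\rho_z)\big]\ \ge\ \beta_z+K\theta\chi(z)\,t, \tag{2}
$$
where $\beta_z=w(t_z)-\rho_z-\kappa/2-K\theta\chi(z)t_z$. Note that $\mathbb E\beta_Z=\kappa/2$.

Fix $b_0$ so large that $[-b_0,b_0]$ contains $[t_{-1}-2,\,t_1+1]$, and its image under $w$ contains $[\frac12,2]$ and every $\rho_z$. All these constants depend only on the loss.

A *block* is a law $Q$ on state-action pairs together with a function $\rho$ for which $\mathbb E_Q[\rho\mid s]$ is constant. The constant need not be $1$. Write $L_Q(f)=\mathbb E_Q[\ell(f,\rho)]$.

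**Definition 2.** A block is a *trap at rank $d$* if there is a reference score $f^\circ\in\mathcal F_d^B$, with the constant $1$ among its $d$ state factors, such that
$$
\mathbb E_Q[v(f)-\rho]+K\big[L_Q(f)-L_Q(f^\circ)\big]\ge\kappa/4\qquad\text{for all }f\in\mathcal F_d^B. \tag{3}
$$

In a trap, any score that classifies nearly as well as $f^\circ$ overweights the block. Traps combine as follows.

**Lemma 1.** *Fix $B\in[b_0,\infty]$ and an integer $d_0\ge1$. Take at most countably many blocks, with values of $\rho$ in $\{\rho_{-1},\rho_0,\rho_1,w(0)\}$, and probabilities $p_i$ summing to $1$. For $d\ge d_0$, let $e_d$ be the total probability of the blocks that are traps at rank $d$. For $d<d_0$, let $e_d=1$.*

*Then there is a problem in $\mathcal P_{b_0}$ on which, for all $d$, every $ce_d$-minimizer over $\mathcal F_d^B$ has $I(g(f))\ge ce_d$ for every recalibration $g$. The constant $c>0$ depends only on the loss and $d_0$. The problem is finite if there are finitely many blocks and each is finite.*

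### 5.1 Discrete Action Spaces

Let $m=2^n$ with $n\ge1$. The state $(s_1,s_2)$ is uniform on $(\mathbb F_2^n\setminus\{0\})^2$. The action $(a_1,a_2)$ is independent of it and uniform on $(\mathbb F_2^n)^2$. Put
$$
X_i=(-1)^{s_i\cdot a_i},\qquad Z=(X_1+X_2)/2,\qquad\rho=\rho_Z.
$$
Given the state, $Z$ has law $\mu$, and $\chi(Z)=X_1X_2$.

**Lemma 2.** *For $b_0\le B<\infty$, this block is a trap at every rank $d$ with $2m\le d\le c_1m^2$, where $c_1=(\kappa/(8K|\theta|B))^2$.*

*Proof.* Take $f^\circ=t_0+\Delta Z$. Its state factors are $1$ and the indicators of the values of $s_1$ and of $s_2$, fewer than $2m$ in all.

Let $f\in\mathcal F_d^B$, and let $\Pi$ be the orthogonal projection onto the span of its action factors. As functions of the action, the $(m-1)^2$ characters $\chi_s=X_1X_2$ are orthonormal. Hence $\sum_s\|\Pi\chi_s\|_2^2\le d$, and
$$
|\mathbb E_Q[\chi(Z)f]|\le B\,\mathbb E_s\|\Pi\chi_s\|_2\le\frac{B\sqrt d}{m-1}\le\frac{\kappa}{4K|\theta|}.
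$$
Taking expectations in (2) gives (3). ∎

*Proof of Proposition 3.* Let $m_i=2^{n_i}$ with $n_{i+1}=\lfloor3n_i/2\rfloor$. Choose $n_1\ge4$ so that $2m^{3/2}\le c_1m^2$ for all $m\ge m_1$, and set $d_0=2m_1$. The intervals $[2m_i,c_1m_i^2]$ then cover $[d_0,\infty)$. The first $N=O(\log\log D)$ of them cover $[d_0,D]$.

For (ii), apply Lemma 1 to these $N$ blocks with $p_i=1/N$. For (i), apply it to one block whose interval contains $D$, or to any one block if $D<d_0$. ∎

### 5.2 Continuous Action Spaces

The discrete trap ends near rank $m^2$, where the classifier can form $Z^2$. We now prevent this at every rank up to $D$. The logging policy follows a bilinear rule with a small perturbation, and very rarely explores uniformly. Any rank-$D$ score that captures the interaction must be so large on the exploratory actions that its risk increases.

The state $s=(u,x)$ is uniform on $[0,1]^6\times[0,1]$. The action is $a=(\xi,y)\in[0,1]^6\times[-1,8]$. For $0<\delta\le\frac12$, put
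$$
Y=(y-x-u\cdot\xi)/\delta.
$$
Define two laws with this state distribution.

- Under $Q_\delta$, the variables $s,\xi,Y$ are independent and $\xi$ is uniform. The variable $Y$ takes each of $0,1,-1$ with probability $\frac14$, and each of $\pm\sqrt2$ with probability $\frac18$.
- Under $U$, the action is uniform and independent of the state.

For a sign $\sigma$, let $Z=\sigma(Y^2-1)$, which has law $\mu$ under $Q_\delta$. Set $\rho=\rho_Z$ where $Y\in\{0,\pm1,\pm\sqrt2\}$, a $U$-null set, and $\rho=w(0)$ elsewhere. The block has law $Q=(1-p)Q_\delta+pU$.

**Lemma 3.** *Let $B=\infty$. For every $D\ge36$, one can choose $\delta,\sigma,p$ so that this block is a trap at every rank $d$ with $36\le d\le D$.*

*Proof of Proposition 2.* Let block $i$ be given by Lemma 3 with $D=\max(i,36)$. Put $p_1=1-\varepsilon_2$ and $p_i=\varepsilon_i-\varepsilon_{i+1}$ for $i\ge2$. With $d_0=36$ we have $e_d\ge\varepsilon_d$ for all $d$. Apply Lemma 1. ∎

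## 6 Conclusion

For low-rank classifiers, the loss decides whether balance survives misspecification. Entropy balancing gives a polynomial rate in the rank. The logistic and exponential losses give no uniform rate with unconstrained scores. With suitably bounded scores, their worst-case rate at the best rank is exactly $1/\log\log D$.

These results do not cover deep networks applied jointly to states and actions, or tree ensembles that are far from optimal for their rank. The continuous example also uses a logging policy without a Lebesgue density. The rate for unconstrained scores under a fixed bound on the logging density remains open.

## A Appendix: Proofs of Technical Results

On $\mathcal P_b$, the sequence $L_d$ is nonincreasing and lies between $L(f^*)$ and $L(0)$. Its total decrease is therefore at most a constant depending on the loss and $b$.

### A.1 Proof of Proposition 1

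Choose $d\le D$ with $L_d-L_{d+1}\le C/D$, and let $f$ be a $(1/D)$-minimizer. Finite risk implies $\mathbb E_0e^f<\infty$. Thus $I=I(e^f)$ is finite, and $\mathbb E_0e^f\le1+I$.

For $h=\phi\psi$ with $|\phi|,|\psi|\le1$, and for $0<x\le1$,
$$
L_{d+1}\le L(f-xh)\le L(f)-x\,\mathbb E_0[h(e^f-\rho)]+x^2\,\mathbb E_0e^f.
$$
Hence $xI-x^2(1+I)\le (C+1)/D$. Take $x=1/(2\sqrt D)$. ∎

### A.2 Proof of Lemma 1

**Construction.** We add two finite blocks, each with the uniform law.

The *sign block* has states $s\in\{\pm1\}^{d_0}$ and actions $(j,\pm)$ for $j\le d_0$. Its ratio is $\rho=1\pm s_j/2$.

The *calibration block* has one state. Choose $0<\tau\le\frac12$ so that $w(t)-w(t-2\tau)\le\kappa/8$ for $t\in J$. The actions are the points $t$ of $\tau\mathbb Z\cap[t_{-1}-2,\,t_1+1]$, and action $t$ has ratio $w(t)$. The reference score is the true score, which has rank one.

Give all blocks disjoint state sets and disjoint action sets. Select each of the two new blocks with probability $\frac14$, and block $i$ with probability $p_i/2$.

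To normalize the ratios, give each block its own null action and put $q=1/(2w(b_0))$. The logging policy follows the block's law with probability $q$ and otherwise plays the null action. If $\bar\rho$ is the block's conditional mean ratio, the null action gets ratio $(1-q\bar\rho)/(1-q)\in[\frac12,2]$. Now $\mathbb E_0[\rho\mid s]=1$, and the problem lies in $\mathcal P_{b_0}$.

Let $f\in\mathcal F_d^B$ and let $g$ be a recalibration. Each pair in the two new blocks has logged probability bounded below by a constant. If its weight is wrong by more than $\min(\frac14,\frac\kappa8)$, its indicator witnesses $I(g(f))\ge c$. We may therefore assume that
$$
|g(f)-\rho|\le\min(\tfrac14,\tfrac\kappa8)\quad\text{on the two new blocks.} \tag{4}
$$

**Ranks $d<d_0$.** The vectors $F_s=(f(s,(j,+)))_{j\le d_0}$ span a proper subspace of $\mathbb R^{d_0}$. Take $\gamma\ne0$ orthogonal to it, and a state $s$ with $s_j\gamma_j\ge0$ for all $j$. By (4) and the monotonicity of $g$, coordinate $j$ of $F_s-F_{-s}$ is nonzero and has sign $s_j$. Thus $\gamma\cdot(F_s-F_{-s})>0$, a contradiction.

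**Ranks $d\ge d_0$.** Let $f$ be an $\eta$-minimizer with $\eta=ce_d$. Consider any collection of blocks that have reference scores of rank at most $d$. On these blocks, replace the factors of $f$ by those of the reference scores. Use the constant state factor to give each of their null actions its true score.

Blocks share no states or actions, so the new score lies in $\mathcal F_d^B$ and is unchanged on the other blocks. Its risk on null actions has not increased. Consequently
$$
\sum_i m_i\big[L_{Q_i}(f)-L_{Q_i}(f_i^\circ)\big]\le\eta, \tag{5}
$$
where the sum is over the collection and $m_i$ is the logged probability of the non-null part of block $i$.

First apply (5) to the calibration block alone. Each of its actions contributes a nonnegative excess loss. For small $c$, strict convexity forces $|f(t')-t'|\le\tau$ at every action $t'$. Given $t\in J$, choose an action $t'\in[t-2\tau,t-\tau]$. Then
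$$
g(t)\ge g(f(t'))\ge w(t')-\kappa/8\ge w(t)-\kappa/4.
$$
Since $g\ge0$, it follows that $g\ge v$ on $\mathbb R$.

Next apply (5) to all the traps at rank $d$, for which $\sum_im_i=qe_d/2$. Let $\phi$ be the indicator of their non-null actions, and let $\psi=1$. Summing (3) gives
$$
\mathbb E_0[\phi\,(g(f)-\rho)]\ge\sum_im_i\,\mathbb E_{Q_i}[v(f)-\rho]\ge\frac{q\kappa e_d}{8}-Kce_d.
$$
For small $c$, this is at least $ce_d$. ∎

### A.3 Proof of Lemma 3

Here $C$ denotes constants depending only on the loss. Write $\mathbb E_\delta$ and $\mathbb E_U$ for expectations under $Q_\delta$ and $U$.

**Step 1: the interaction is nearly orthogonal to products.** We claim that
$$
|\mathbb E_\delta[\chi(Z)\phi(a)\psi(s)]|\le C\delta^3\|\phi\|_\infty\|\psi\|_\infty. \tag{6}
$$
Extend $\phi$ and $\psi$ by zero, and take Fourier transforms in their last coordinates. By Plancherel's theorem, the expectation equals
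$$
\int_{\mathbb R} \nu(\omega)\iint\overline{\hat\psi(u,\omega)}\,\hat\phi(\xi,\omega)\,e^{2\pi i\omega u\cdot\xi}\,du\,d\xi\,d\omega,
\qquad \nu(\omega)=\mathbb E_\delta[\chi(Z)e^{2\pi i\omega\delta Y}].
$$
The variable $\chi(Z)$ is orthogonal to $1$, $Y$ and $Y^2$. Taylor's theorem therefore gives $|\nu(\omega)|\le C|\omega\delta|^3$.

The kernel $e^{2\pi i\omega u\cdot\xi}$ defines a rescaled Fourier transform on $L^2(\mathbb R^6)$, with operator norm $|\omega|^{-3}$. By Cauchy–Schwarz in $\omega$, the integral is at most $C\delta^3\|\phi\|_{L^2}\|\psi\|_{L^2}$ in absolute value. The supports are bounded, so (6) follows.

**Step 2: parameters.** Let $\Phi(t)=\ell(t,w(0))-\ell(0,w(0))$. This function is convex, has its minimum $0$ at the origin, and tends to infinity in both directions. Put
$$
M=b_0+64\Delta/\delta^2,\qquad H=\min\{\Phi(M),\Phi(-M)\},
$$
and choose $\sigma$ so that $\Phi(\sigma M)=H$. Convexity gives
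$$
|t|\le M\,(1+\Phi(t)/H)\qquad\text{for all }t. \tag{7}
$$

Take $f^\circ=t_0+\Delta Z$. This is a quadratic polynomial in the seven state coordinates, so it has $36$ state factors, including the constant. Since $|Y|\le8/\delta$, we have $\sigma f^\circ\in[-b_0,M]$ everywhere. For small $\delta$, therefore, $H\ge1$ and $\Phi(f^\circ)\le H$.

Fix a small $\zeta\in(0,1)$ and set $p=\zeta/H\le\zeta$.

**Step 3: large scores are too costly.** Let $f$ have rank at most $D$, and put
$$
W=v(f)-\rho+K[\ell(f,\rho)-\ell(f^\circ,\rho)].
$$
We must show that $\mathbb E_QW\ge\kappa/4$. Under $Q_\delta$ we have $W\ge-C$. Under $U$ we have $W\ge K\Phi(f)-KH-C$. Hence
$$
\mathbb E_QW\ge(1-p)\,\mathbb E_\delta W+Kp\,\mathbb E_U\Phi(f)-C\zeta. \tag{8}
$$
If $p\,\mathbb E_U\Phi(f)$ exceeds a sufficiently large constant $C'$, we are done. Otherwise (7) gives
$$
\mathbb E_U|f|\le N:=M(1+C'/\zeta).
$$

**Step 4: the remaining scores miss the interaction.** Let $\|\cdot\|_1$ be the $L^1$ norm under the uniform action law. Let $V$ be the space of integrable functions in the span of the action factors of $f$.

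The members of $V$ that vanish almost everywhere form a finite-dimensional space, so they all vanish outside one null set of actions. Remove that set. It is also null under $Q_\delta$. Indeed, because $x$ is uniform, the action marginal of $Q_\delta$ has Lebesgue density at most $1$, which is at most $9$ times the uniform action density.

Now $\|\cdot\|_1$ is a norm on $V$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $h_1,\dots,h_{d'}$ be such a basis, where $d'\le D$. For every state with $\|f(s,\cdot)\|_1<\infty$,
$$
f(s,a)=\sum_jc_j(s)h_j(a),\qquad|c_j(s)|\le\|f(s,\cdot)\|_1.
$$
Define the rectangle
$$
\Gamma=\{s:\|f(s,\cdot)\|_1\le N/\zeta\}\times\Big\{a:\sum_j|h_j(a)|\le D/\zeta\Big\}.
$$
Markov's inequality gives $Q_\delta(\Gamma^c)\le\zeta+9\zeta$. The function $f\mathbf 1_\Gamma$ is a sum of at most $D$ bounded products, so (6) gives
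$$
|\mathbb E_\delta[\chi(Z)f\mathbf 1_\Gamma]|\le C\delta^3D^2N/\zeta^2\le C\delta D^2/\zeta^3.
$$
Using (2) on $\Gamma$, and $W\ge-C$ outside it, we obtain
$$
\mathbb E_\delta W\ge\kappa/2-C\zeta-C\delta D^2/\zeta^3.
$$
Choose $\zeta$ small, and then $\delta$ small. By (8), $\mathbb E_QW\ge\kappa/4$. ∎

### A.4 Proof of Proposition 4

Constants now depend only on the loss, $b$ and $B$. Expectations and norms of scores are taken under $P_0$. For scores $f,f'$ bounded by $B$, put $G=k(f)(w(f)-\rho)$. Then $|G|\le C$. By A2 and compactness,
$$
c\|f'-f\|_2^2\le L(f')-L(f)-\mathbb E[G(f'-f)]\le C\|f'-f\|_2^2. \tag{9}
$$
The next lemma supplies the bound that is linear in the fall in risk.

**Lemma 4.** *Let $|H|\le1$ and $f_\pm=f+\frac12(1\pm H)(f'-f)$. Suppose that $f$ and $f'$ have risk at most $L_*+e$. Suppose also that $f$, $f_+$, $f_-$ and $(f+f')/2$ have risk at least $L_*$. Then $|\mathbb E[GH(f'-f)]|\le Ce$.*

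*Proof.* The lower bound in (9), applied at the midpoint, gives $\|f'-f\|_2^2\le Ce$.

The scores $f_\pm$ are pointwise convex combinations of $f$ and $f'$, so they are bounded by $B$. Put $x_\pm=\mathbb E[G(f_\pm-f)]$. The upper bound in (9) gives $x_\pm\ge-Ce$. Convexity gives $x_++x_-\le L(f')-L(f)\le e$. Thus $|x_\pm|\le Ce$, and $x_+-x_-$ is the quantity to be bounded. ∎

We also use an elementary rank bound. If $f$ and $f'$ have rank at most $n$, a polynomial of degree at most $i$ in $(f,f')$ has rank at most $(2n+1)^i$. Its state factors can be taken to be the $i$-fold products of $1$ and the original state factors. For a polynomial in $f$ alone, the bound is $(n+1)^i$.

**Step 1: choosing the rank.** Let $D_j=2^{2^j}$, and let $T$ be the largest integer with $D_{3T+3}\le D$. The weights are bounded, so the claim is trivial for bounded $D$. We may thus assume $T\ge1$, and then $T\asymp\log\log D$.

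For $T+2\le j\le2T+1$ and $0\le l\le T$, put
$$
e_{j,l}=L_{D_{j-l-2}}-L_{D_{j+l+2}}.
$$
Telescoping gives $\sum_je_{j,l}\le C(2l+4)$. So we can fix $j$ with
$$
\sum_{l=0}^T2^{-l}e_{j,l}\le C/T. \tag{10}
$$
Among $d=D_j,2D_j,\dots,D_j^2$, choose one with
$$
L_d-L_{d+D_j}\le C/D_j\le C/T^2.
$$
Then $d\le D_{j+1}\le D$. Let $f$ be any $(\log\log D)^{-2}$-minimizer at this rank.

**Step 2: directions of low rank.** Suppose $h$ has rank at most $D_j$ and $|h|\le1$. The two scores $(1-1/T)f\pm Bh/T$ lie in $\mathcal F^B_{d+D_j}$, so their risks are at least $L(f)-C/T^2$. By (9),
$$
|\mathbb E[Gh]|\le\lambda:=-\mathbb E[Gf]/B+C_0/T \tag{11}
$$
for a constant $C_0$. Taking $h=0$ shows that $\lambda\ge0$.

**Step 3: smooth functions of the score.** Let $\Psi$ be smooth on $[-B,B]$, and let $\gamma>0$. We claim that, for all $|\phi|,|\psi|\le1$,
$$
|\mathbb E[G\phi\psi\,\Psi(f)]|\le(\|\Psi\|_\infty+\gamma)\lambda+C_{\Psi,\gamma}/T. \tag{12}
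$$

The Chebyshev coefficients of $\Psi$ decay faster than any power. On $[-1,1]$, the $n$th Chebyshev polynomial is bounded by $1$ and its derivative by $n^2$. Group a long initial segment of the series into one term, and the rest into dyadic blocks. This gives $\Psi=\sum_{l\ge0}\Psi_l$, with some initial terms zero, where
$$
\deg\Psi_l\le2^l,\qquad\sum_l\|\Psi_l\|_\infty\le\|\Psi\|_\infty+\gamma,\qquad\|\Psi_l\|_\infty+\|\Psi_l'\|_\infty\le A2^{-l}
$$
for a constant $A=A_{\Psi,\gamma}$. The terms with $l>T$ contribute at most $CA2^{-T}$ to the left side of (12).

For each $l\le T$, choose a $(1/T)$-minimizer $f_l$ at rank $D_{j-l-2}$. The rank of $\Psi_l(f_l)$ is at most $(D_{j-l-2}+1)^{2^l}\le D_{j-1}$. Therefore
$$
h=\phi\psi\sum_{l\le T}\Psi_l(f_l)
$$
has rank at most $(T+1)D_{j-1}\le D_j$. By (11), $|\mathbb E[Gh]|\le(\|\Psi\|_\infty+\gamma)\lambda$.

It remains to replace each $f_l$ by $f$. Write
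$$
\phi\psi\,[\Psi_l(f_l)-\Psi_l(f)]=A2^{-l}H_l\,(f_l-f).
$$
Here $H_l$ is $\phi\psi$ times a rescaled divided difference of $\Psi_l$. That divided difference is a polynomial in $(f,f_l)$ of degree less than $2^l$, and $|H_l|\le1$.

Apply Lemma 4 with $f'=f_l$ and $H=H_l$. Every score in that lemma has rank at most
$$
2(2D_{j+1}+1)^{2^l}\le D_{j+l+2}.
$$
We may therefore take $L_*=L_{D_{j+l+2}}$ and $e=e_{j,l}+C/T$. By (10), the total replacement error is at most
$$
CA\sum_{l\le T}2^{-l}(e_{j,l}+1/T)\le CA/T.
$$
This proves (12).

**Step 4: bounding $\lambda$.** Choose a smooth odd $\Psi$ such that $\Psi(t)=t$ on $[-b,b]$, $0\le\Psi(t)\le t$ for $t\ge0$, and $\|\Psi\|_\infty<B$. Choose $\gamma>0$ with $\|\Psi\|_\infty+\gamma<B$.

Since $|f^*|\le b$, the gradient $G$ has the sign of $f$ wherever $|f|>b$. Hence $G\,(f-\Psi(f))\ge0$ pointwise. By (12) with $\phi=\psi=1$,
$$
B\lambda-BC_0/T=-\mathbb E[Gf]\le-\mathbb E[G\Psi(f)]\le(\|\Psi\|_\infty+\gamma)\lambda+C/T.
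$$
It follows that $\lambda\le C/T$.

Finally, apply (12) with $\Psi=1/k$ and $\gamma=1$. Since $G/k(f)=w(f)-\rho$, we obtain $I(w(f))\le C/T$, as required. ∎
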